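\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}

\title{Fourier Neural Operators for Stochastic Differential Equations:
The L\'evy Area Barrier and Optimal Approximation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how large a Fourier neural operator must be in order to map a Brownian path to the solution of a stochastic differential equation with accuracy $\epsilon$. For every system with $C_b^\infty$ coefficients the optimal size is $\epsilon^{-\alpha+o(1)}$, and $\alpha$ takes only three values. It is $2$ if the noise vector fields do not commute, $2/3$ if they commute with each other but not with the drift, and $0$ otherwise. A single network attains the bound on all sufficiently fine grids. The main step extends the Clark--Cameron theorem to nonlinear information: $m$ adaptively chosen averages $\int g(t,B(t))\,dt$ with $|g|\le1$, observed at noise level $\delta\le1/2$, leave a mean square error of order at least $1/(m\log(1/\delta))$ in the L\'evy area. The lower bound with exponent $2$ extends to path-dependent drifts. We also show that supplying finite differences of the path as an additional input lowers this exponent to at most $1$ for smooth systems.
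\end{abstract}

\section{Introduction}

\subsection{Overview}

Neural operators can serve as surrogates for solvers of stochastic differential equations (SDEs). For the system
\begin{equation}\label{sde}
dX(t)=V_0(X(t))\,dt+\sum_{i=1}^{\ell}V_i(X(t))\circ dB^i(t),\qquad X(0)=x\in\R^d,
\end{equation}
the network receives $x$ and the Brownian path $B$, and returns the path $X$. Equations with memory terms such as $\int_0^tf(s,X(s))\,ds$ take this form once time and the memory terms are appended to the state. \citet{LKP} introduced the mirror-padded Fourier neural operator (MFNO) for this task. They proved that it approximates path-dependent SDEs on an event of high probability, and observed that a trained network remains accurate on grids much finer than the training grid. Their theorem gives no bound on the size of the network and covers finitely many resolutions at a time. It therefore leaves open whether, and for which equations, a network can do with fewer modes than a classical scheme needs time steps.

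For methods that sample the Brownian path at $m$ times, the limit is well known. \citet{CC} showed that the L\'evy area prevents any order better than $m^{-1/2}$ in general. This theorem does not apply to a Fourier neural operator (FNO). An FNO reads the path on an arbitrarily fine grid, transforms it pointwise and nonlinearly, and only then keeps a few Fourier coefficients. It thus has access to averages
\begin{equation}\label{avg}
\int_0^Tg(t,B(t))\,dt,
\end{equation}
where $g$ is nonlinear and depends on the averages computed in earlier layers. Such averages see all scales of the path. By It\^o's formula, one of them, together with $B(T)$, gives the stochastic integral $\int_0^T\nabla f(t,B(t))\cdot dB(t)$ exactly.

We show that this extra power is substantial when the noise commutes, and that it does not improve the order when the noise does not commute. The optimal size of an MFNO with error $\epsilon$ is $\epsilon^{-\alpha+o(1)}$, where $\alpha$ is determined by the Lie brackets $[V,V']=DV'\,V-DV\,V'$:
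\begin{equation}\label{cases}
\begin{array}{lll}
\textbf{(A)} & [V_i,V_k]\not\equiv0\text{ for some }i,k\ge1, & \alpha=2,\\[2pt]
\textbf{(B)} & \text{(A) fails, and }[V_i,V_0]\not\equiv0\text{ for some }i\ge1,\qquad & \alpha=2/3,\\[2pt]
\textbf{(C)} & \text{all the fields }V_0,\dots,V_\ell\text{ commute}, & \alpha=0.
\end{array}
\end{equation}
Here the size is the number of Fourier coefficients that the network computes, multiplied by a bound on the number of their digits that can affect the output (Definition~\ref{def:size}). Among networks whose depth and logarithmic weight bound are $\epsilon^{-o(1)}$, the optimal number of parameters has the same exponents.

\subsection{Main contributions}

First, we prove a Clark--Cameron theorem for adaptive nonlinear measurements of the form \eqref{avg} (Theorem~\ref{thm:area}). The functions $g$ are arbitrary bounded Borel functions, and the number of samples is replaced by the capacity of the measurements. Counting bits cannot give this result, because the area is a single real number. The proof has two parts. A general inequality shows that a few additive measurements cannot remove the variance of a sum of independent variables, provided that the summands satisfy a Fourier gap condition. For Brownian areas this gap comes from the lowest Landau level of a charged particle in a constant magnetic field, and it is uniform in $g$.

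Second, we establish the classification \eqref{cases}. The lower bounds (Theorem~\ref{thm:lower}) hold for each individual equation, at every initial point where the relevant bracket is nonzero, and on every grid beyond a fixed resolution. The bound in case (A) extends to arbitrary Lipschitz path-dependent drifts (Theorem~\ref{thm:path}). The upper bounds (Theorem~\ref{thm:upper}) are attained by one network at all resolutions above $\epsilon^{-3}$, including the continuum. Both SDE experiments of \citet{LKP} use a single Brownian motion, so they do not meet the obstruction of case (A).

Third, we show that the obstruction belongs to the architecture. If the network also receives the finite differences of $B$ on its grid, size $\epsilon^{-1-o(1)}$ suffices for every smooth system (Theorem~\ref{thm:incr}). In case (A) this is a quadratic saving over every MFNO without that input.

\subsection{Related literature}

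\paragraph{Strong approximation of SDEs}
\citet{Dickinson} extended the bound of \citet{CC} from point values to Gaussian linear functionals of the path. \citet{HMR} showed that order $1/2$ is optimal for approximating the whole path of a scalar SDE from adaptively chosen point values. An FNO escapes the latter bound in case (B) because its output at time $t$ may use $B(t)$. We know of no earlier lower bound for the L\'evy area from nonlinear averages. For commuting noise we rely on the transformation of \citet{Doss} and \citet{Sussmann}.

\paragraph{Neural operators}
FNOs are due to \citet{Li}, and their universality to \citet{KLM}. \citet{LLS} showed that pointwise maps and averaging already give universality, and asked how much nonlocality is needed. The lower bounds of \citet{LS} and \citet{Lanthaler} concern worst-case or generic operators in large smoothness classes, whereas ours concern a given equation. Upper bounds obtained by emulating fixed-point iterations appear in \citet{KLM} and \citet{FK}. \citet{ZRS} emulate Picard iteration with spectral integration for ODEs with Sobolev-regular controls, and our constructions follow the same principle for Brownian inputs. In the stochastic setting, \citet{EM} analyze networks based on the Wiener chaos, and \citet{LJP} extend MFNO approximation to Volterra equations. \citet{Shi} prove an error bound caused by a narrow lifting layer and recommend Brownian increments as inputs. Their obstruction is a linear loss of information before the first Fourier layer, which need not occur here. Local differential layers were added to FNOs by \citet{LSetal}.

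\paragraph{Communication and sketching}
Communication lower bounds have been applied to other architectures, for example by \citet{SHT}. Our problem resembles the Gap-Hamming problem \citep{CR} and distributed correlation estimation \citep{HLPS}. The obvious two-party reduction fails, since a party holding every second point of a fine grid can approximate the area alone. We use the additivity of the measurements instead. The idea that small entropy increments force approximate translation invariance goes back to \citet{KV}, and Fourier arguments for linear sketches appear in \citet{HLY}.

\medskip
Section~\ref{sec:model} defines the networks and reduces them to a measurement model. Section~\ref{sec:conv} contains the lower and upper bounds, and Section~\ref{sec:con} discusses their scope.

\section{Model architecture}\label{sec:model}

Throughout, $T=\pi$ and $B$ is an $\ell$-dimensional Brownian motion on $[0,T]$ with filtration $(\mathcal F_t)$. Constants $c,C>0$ may depend on the equation, the activation, the initial data and fixed probability levels. They never depend on the network, the resolution or $\epsilon$. We write $O_2(r)$ for a random variable of $L^2(\PP)$-norm at most $Cr$, and $[z]_M$ for $z$ clipped to $[-M,M]$. The symbol $\epsilon^{-o(1)}$ denotes a quantity that is $O(\epsilon^{-\gamma})$ for every $\gamma>0$.

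\subsection{Mirror-padded FNOs and their size}

Identify $\T=\R/2\pi\mathbb Z$ with $(-\pi,\pi]$, so that mirror padding sends a path $a$ to $t\mapsto a(|t|)$. For $N\in\mathbb N$, let $\lambda_N$ be the uniform probability measure on the grid $\Delta\mathbb Z\subset\T$, where $\Delta=2\pi/(2N+1)$. For $N=\infty$, let $\lambda_N$ be normalized Lebesgue measure and $\Delta=0$. Put $\hat v(k)=\int v(t)e^{-\ii kt}\lambda_N(dt)$.

As in \citet{LKP}, the activation $\phi$ is Lipschitz, non-polynomial and $C^3$. The lower bounds use only the Lipschitz property.

\begin{definition}[MFNO]\label{def:size}
An MFNO $\NN$ with $L\ge1$ layers, $d_v$ channels and frequency cutoff $W\ge0$ acts at resolution $N$ by $v_0(t)=Q_0(x,B(|t|))$,
\begin{equation}\label{layer}
v_l(t)=\phi\Big(Q_lv_{l-1}(t)+\mathsf b_l(t)+\sum_{|k|\le W}P_l(k)\hat v_{l-1}(k)e^{\ii kt}\Big),\qquad 1\le l\le L,
\end{equation}
and $\NN_N(x,B)(t)=Q_{L+1}v_L(t)$ for $t\in[0,T]$. Here the $Q_l$ are real matrices, $P_l(-k)=\overline{P_l(k)}$, and the biases $\mathsf b_l:\T\to\R^{d_v}$ are continuous. Let $\Lambda$ be the maximum of $3$, $d_v$, $2W+1$, the norms $\|\mathsf b_l\|_\infty$ and the moduli of all matrix entries. We set
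\[
\size(\NN)=L\,d_v(2W+1)\cdot L\log\Lambda .
\]
\end{definition}

For $W\le N<\infty$, this network agrees at the grid points with the MFNO of order $N$ in \citet{LKP}. Its size is at most $L\log\Lambda$ times the number of Fourier weights. Following the same paper, we allow an event of small probability to be discarded. With $\|f\|_{[N]}^2=\int_{[0,T]}|f|^2d\lambda_N$, define
\[
\err_{N,p}(\NN,x)=\inf_{D:\ \PP(D)\ge1-p}\Big(\E\big[\,\|X-\NN_N(x,B)\|_{[N]}^2\,\big|\,D\big]\Big)^{1/2}.
\]
A lower bound on this quantity is also a lower bound on the unconditional root mean square error.

\subsection{Additive measurements}

\begin{definition}[Measurement scheme]\label{def:scheme}
Let $\lambda$ be a probability measure on $[0,T]$, let $\delta>0$, and let $\eta_1,\dots,\eta_m$ be independent standard normal variables, independent of $B$. A measurement scheme is a random vector $Y=(Y_1,\dots,Y_m)$ of the form
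\[
Y_r=\int g_r(t,B(t);Y_1,\dots,Y_{r-1})\,\lambda(dt)+\delta\eta_r,
\]
where the $g_r$ are Borel and $|g_r|\le1$. Its capacity is $R=m\log(1+2\delta^{-2})$.
\end{definition}

Precision has to be counted in this model, because one exact average can store arbitrarily many rounded samples of $B$ in its digits. The networks themselves are noiseless. The next lemma shows that a small amount of noise can be added without affecting their output.

\begin{lemma}\label{lem:reduction}
Fix $x$ and $q\in(0,1)$. For every MFNO $\NN$, every $N\le\infty$ and every $S\ge\size(\NN)$, there are a measurement scheme $Y$ with $R\le CS$ and a Borel function $\widehat X(t)$ of $(t,B(t),Y)$ such that
\[
\PP\big(\|\NN_N(x,B)-\widehat X\|_\infty>S^{-2}\big)\le q .
\]
The measure $\lambda$ of the scheme is the image of $\lambda_N$ under $t\mapsto|t|$.
\end{lemma}

\begin{proof}
Let $m=Ld_v(2W+1)$, and enlarge $\Lambda$ so that $S=mL\log\Lambda$. Choose $M$ with $\PP(\|B\|_\infty>M)\le q/2$. If $\|B\|_\infty\le M$, all the $v_l$ are bounded by $H=\Lambda^{CL}$.

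Define $\tilde v_l$ by \eqref{layer} with one change. For each channel $u$ of $\tilde v_{l-1}$ and each $e\in\{1,\cos kt,\sin kt:1\le k\le W\}$, replace $\int ue\,d\lambda_N$ by $HY_r$, where
\[
Y_r=H^{-1}\int[u]_H\,e\,d\lambda_N+\delta\eta_r .
\]
By induction, $\tilde v_l(t)$ is a Borel function of $t$, $B(|t|)$ and the measurements made in the first $l$ layers. Since $\lambda_N$ is symmetric, averaging the integrands at $t$ and $-t$ puts $Y$ in the form of Definition~\ref{def:scheme}.

With probability at least $1-q$ we have $\|B\|_\infty\le M$ and $\max_r|\eta_r|\le\sqrt{2m/q}$. Clipping is $1$-Lipschitz and, on this event, does not alter $v_{l-1}$. Therefore
\[
\|\tilde v_l-v_l\|_\infty\le\Lambda^{C}\big(\|\tilde v_{l-1}-v_{l-1}\|_\infty+H\delta\sqrt{2m/q}\big).
\]
Thus $\widehat X=Q_{L+1}\tilde v_L$ is within $\Lambda^{CL}\delta$ of the output. As $S\le\Lambda^{CL}$, the choice $\delta=\Lambda^{-C'L}$ with $C'$ large makes this at most $S^{-2}$. Then $R\le CmL\log\Lambda=CS$.
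\end{proof}

\section{Convergence analysis}\label{sec:conv}

We begin with the L\'evy area, deduce the lower bounds for SDEs, and then construct networks that match them.

\subsection{L\'evy area}

Let $\ell\ge2$ and $A(t)=\frac12\int_0^t(B^1dB^2-B^2dB^1)$.

\begin{theorem}\label{thm:area}
For every measurement scheme $Y$ of capacity $R$, every $t\in(0,T]$ and every Borel function $\widehat A$,
\[
\E\big|A(t)-\widehat A(Y,B(t))\big|^2\ \ge\ \frac{t^2}{216\,(6R+1)} .
\]
\end{theorem}

The proof rests on three lemmas. The first does not involve Brownian motion.

\begin{lemma}\label{lem:variance}
Let $\omega_1,\dots,\omega_K$ be independent random elements of Polish spaces. For each $j$, let $\mathcal V_j$ be a vector space of real Borel functions, and let $a_j(\omega_j)$ be real and square integrable. Suppose that for some $\kappa>0$,
\begin{equation}\label{gap}
\big|\E\,e^{\ii a_j(\omega_j)+\ii f(\omega_j)}\big|\le1-\kappa\qquad\text{for all $j$ and all }f\in\mathcal V_j .
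\end{equation}
Let $Y_r=\sum_jf_{rj}(\omega_j;Y_1,\dots,Y_{r-1})+\delta\eta_r$ for $1\le r\le m$. Here the $f_{rj}$ are Borel, $f_{rj}(\cdot\,;y)\in\mathcal V_j$ for every $y$, $|\sum_jf_{rj}|\le1$, and $\eta$ is a standard normal vector independent of $\omega$. Then every Borel function $\hat a$ satisfies
\[
\E\Big|\sum_{j=1}^Ka_j(\omega_j)-\hat a(Y)\Big|^2\ \ge\ \frac23\kappa K-R,\qquad R=m\log(1+2\delta^{-2}).
\]
\end{lemma}

\begin{proof}
Write $\delta\eta=U+U'$, where $U,U'$ are independent $N(0,\frac12\delta^2I_m)$ vectors, independent of $\omega$. Let $P_j$ be the law of $\omega_j$, and put $\zeta_j(w,y)=(f_{rj}(w;y_1,\dots,y_{r-1}))_{r\le m}$. For $0\le j\le K$ define
\begin{equation}\label{twosided}
S_j=U+\sum_{k\le j}\zeta_k(\omega_k,Y)=Y-U'-\sum_{k>j}\zeta_k(\omega_k,Y).
\end{equation}

\emph{Step 1: a martingale.}
Given $(U,\omega)$, the map $U'\mapsto Y$ is triangular and translates each coordinate, so it preserves Lebesgue measure. If $\rho$ is the density of $U$, then $(Y,U,\omega)$ has density $\rho(u)\rho(y-u-\sum_k\zeta_k(w_k,y))$ with respect to $dy\,du\prod_kP_k(dw_k)$. Hence the conditional law of $\omega_{>j}$ given $(Y,U,\omega_{\le j})$ depends only on $(Y,S_j)$. There are therefore Borel functions $G_j$ with
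\[
M_j:=\E\Big[\sum_ka_k(\omega_k)\,\Big|\,Y,U,\omega_{\le j}\Big]=\sum_{k\le j}a_k(\omega_k)+G_j(Y,S_j).
\]
Put $e_j=\E|a_j(\omega_j)+G_j(Y,S_j)-G_{j-1}(Y,S_{j-1})|^2$. Orthogonality of martingale increments gives
\begin{equation}\label{mart}
\sum_je_j=\E|M_K-M_0|^2\le\E\Big|\sum_ja_j(\omega_j)-\hat a(Y)\Big|^2 .
\end{equation}

\emph{Step 2: information in both directions of time.}
Consider the mutual informations $I_j^-=I(\omega_j;Y,S_{j-1})$ and $I_j^+=I(\omega_j;Y,S_j)$. By the first expression in \eqref{twosided} and independence, $I_j^-\le I(\omega_j;Y\mid U,\omega_{<j})$. The chain rule and the capacity bound for a Gaussian channel yield
\[
\sum_jI_j^-\le I(\omega;Y\mid U)=\sum_rI(\omega;Y_r\mid U,Y_{<r})\le\frac m2\log(1+2\delta^{-2})=\frac R2 .
\]
The second expression in \eqref{twosided} gives $I_j^+\le I(\omega_j;Y\mid U',\omega_{>j})$. In the same way, $\sum_jI_j^+\le R/2$.

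\emph{Step 3: use of the gap.}
Fix $j$ and write $\zeta=\zeta_j(w,y)$. Let $p(y,s,w)$ be the density of $(Y,S_{j-1},\omega_j)$ with respect to $dy\,ds\,P_j(dw)$. Then $(Y,S_j,\omega_j)$ has density $p(y,s-\zeta,w)$. Let $p_-$ and $p_+$ be the densities of $(Y,S_{j-1})$ and $(Y,S_j)$, and set
\[
\psi_-=\sqrt{p_-}\,e^{\ii G_{j-1}},\qquad \psi_+=\sqrt{p_+}\,e^{\ii G_j}.
\]
The following are unit vectors in $L^2(dy\,ds\,P_j(dw))$:
\begin{align*}
F_0&=\psi_-(y,s), & F_1&=\sqrt{p(y,s,w)}\,e^{\ii G_{j-1}(y,s)},\\
F_2&=\sqrt{p(y,s,w)}\,e^{\ii a_j(w)+\ii G_j(y,s+\zeta)}, & F_3&=e^{\ii a_j(w)}\psi_+(y,s+\zeta).
\end{align*}
Clearly $\|F_1-F_2\|^2\le e_j$. For probability densities, $\int(\sqrt f-\sqrt g)^2\le\int f\log(f/g)$. This gives $\|F_0-F_1\|^2\le I_j^-$ and, after translating $s$ by $\zeta$, $\|F_2-F_3\|^2\le I_j^+$.

Let $\mathcal F\psi_\pm$ denote the unitary Fourier transforms in $s$. By Plancherel's theorem,
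\[
\langle F_3,F_0\rangle=\iint\mathcal F\psi_+(y,\theta)\,\overline{\mathcal F\psi_-(y,\theta)}\,\Big(\int e^{\ii a_j(w)+\ii\theta\cdot\zeta_j(w,y)}P_j(dw)\Big)d\theta\,dy .
\]
Since $\theta\cdot\zeta_j(\cdot,y)\in\mathcal V_j$, assumption \eqref{gap} and the Cauchy--Schwarz inequality give $|\langle F_3,F_0\rangle|\le1-\kappa$. Consequently
\[
2\kappa\le\|F_0-F_3\|^2\le3\,(I_j^-+e_j+I_j^+).
\]
Summing over $j$ and using \eqref{mart} and Step 2 proves the lemma.
\end{proof}

We next verify \eqref{gap} for areas. Fix a skew-symmetric $\ell\times\ell$ matrix $\Omega$ of operator norm one. For a standard Brownian bridge $\beta$ on $[0,1]$ in $\R^\ell$, put $\mathcal A(\beta)=\frac12\int_0^1\langle\Omega\beta,d\beta\rangle$. Let $\mathcal V$ be the vector space of limits in probability of finite sums $\sum_rg_r(\beta(u_r))$, with $g_r$ real and Borel and $u_r\in[0,1]$.

The space $\mathcal V$ contains $\int g(u,\beta(u))\,\nu(du)$ whenever $\nu$ is a finite measure and $\E\int|g|\,d\nu<\infty$. To see this, sample the $u_r$ independently from the normalized $\nu$, and apply the law of large numbers and Fubini's theorem.

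\begin{lemma}\label{lem:landau}
For every $f\in\mathcal V$, we have $\big|\E\,e^{6\ii\mathcal A(\beta)+\ii f(\beta)}\big|\le2e^{-3/2}<\frac12$.
\end{lemma}

\begin{proof}
It suffices to treat finite sums $f$. After an orthogonal change of coordinates, $\mathcal A(\beta)$ is the L\'evy area of $(\beta^1,\beta^2)$ plus a function of the other coordinates. Conditioning on those coordinates reduces the claim to the planar L\'evy area.

Let $\mathbf a(z)=3(-z_2,z_1)$. By the Feynman--Kac--It\^o formula \citep[\S15]{Simon},
\[
\E_z\big[e^{\ii\int_0^u\mathbf a(B)\cdot dB}\psi(B(u))\big]=(e^{-u\mathcal H}\psi)(z),\qquad \mathcal H=\tfrac12(\Pi_1^2+\Pi_2^2),\quad \Pi_k=-\ii\partial_k+\mathbf a_k .
\]
Since $[\Pi_1,\Pi_2]=-6\ii$, we have $\mathcal H=\frac12(\Pi_1-\ii\Pi_2)^*(\Pi_1-\ii\Pi_2)+3$. Thus $e^{-u\mathcal H}$ has norm at most $e^{-3u}$ on $L^2(\R^2)$.

Let $p_u$ be the density of a planar Brownian motion at time $u$. The Markov property at the times $1/4$, $3/4$ and $u_r$ gives
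\[
p_1(0)\,\E\,e^{6\ii\mathcal A(\beta)+\ii f(\beta)}=\int_{\R^2}\psi_0\cdot\mathcal U\psi_1\,dz .
\]
Here $\psi_0$ and $\psi_1$ account for the first and last quarters of the time interval, so $|\psi_0|,|\psi_1|\le p_{1/4}$. The operator $\mathcal U$ is a product of multiplications by the unimodular functions $e^{\ii g_r}$ and of operators $e^{-u\mathcal H}$ with total time $1/2$. The right-hand side is therefore at most $e^{-3/2}\int p_{1/4}^2=e^{-3/2}/\pi$ in modulus. Finally, $p_1(0)=1/(2\pi)$.
\end{proof}

For $t\in(0,T]$ and $K\in\mathbb N$, put $h=t/K$ and $t_j=jh$. Let $\mathcal G$ be generated by $B(t_1),\dots,B(t_K)$ and $B|_{[t,T]}$, and define
\[
A_j=\frac12\int_{t_{j-1}}^{t_j}\big\langle\Omega(B(s)-B(t_{j-1})),dB(s)\big\rangle,\qquad \Xi=\frac{\sqrt K}{t}\sum_{j=1}^KA_j .
\]

\begin{lemma}\label{lem:blocks}
There is $p_0>0$, depending only on $\ell$, with the following property. If $Y$ is a measurement scheme, $K\ge6R$, and $\widehat\Xi$ is measurable with respect to $\sigma(Y)\vee\mathcal G$, then
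\[
\E|\Xi-\widehat\Xi|^2\ge\tfrac1{216}\qquad\text{and}\qquad\PP\big(|\Xi-\widehat\Xi|\ge\tfrac1{50}\big)\ge p_0 .
\]
\end{lemma}

\begin{proof}
Write $B(t_{j-1}+hu)=B(t_{j-1})+uz_j+\sqrt h\,\beta_j(u)$, where $z_j=B(t_j)-B(t_{j-1})$. The $\beta_j$ are independent standard bridges, independent of $\mathcal G$. Integration by parts gives
\[
a_j:=6A_j/h=6\mathcal A(\beta_j)+6h^{-1/2}\int_0^1\langle\Omega\beta_j(u),z_j\rangle\,du .
\]
Condition on $\mathcal G$. The last term belongs to $\mathcal V$, so Lemma~\ref{lem:landau} gives \eqref{gap} with $\mathcal V_j=\mathcal V$ and $\kappa=1/2$. Each integral in Definition~\ref{def:scheme} splits into a constant and a sum of elements of $\mathcal V$, one for each bridge. Lemma~\ref{lem:variance} shows that every estimator of $\sum_ja_j=6\sqrt K\,\Xi$ has mean square error at least $K/3-R\ge K/6$. This is the first claim.

The variables $A_j/h$ are independent, centered and identically distributed, with fourth moment bounded in terms of $\ell$. Hence $\E\,\Xi^4\le C$, and we can fix $M$ with $\E|\Xi-[\Xi]_M|^2\le50^{-2}$. The first claim, applied to $[\widehat\Xi]_M$, yields
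\[
\frac3{50}<\frac1{\sqrt{216}}\le\frac2{50}+2M\,\PP\big(|\Xi-\widehat\Xi|\ge\tfrac1{50}\big)^{1/2}.
\]
We may therefore take $p_0=(100M)^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:area}]
Take $\Omega z=(-z_2,z_1,0,\dots,0)$ and $K=\lceil6R\rceil$. Then $A(t)-\sum_jA_j$ is $\mathcal G$-measurable, and the first claim of Lemma~\ref{lem:blocks} gives the bound $t^2/(216K)$.
\end{proof}

\subsection{Lower bounds for SDEs}

In \eqref{sde} we assume from now on that $V_0,\dots,V_\ell\in C_b^\infty(\R^d,\R^d)$, that is, the fields and all their derivatives are bounded. The exponent $\alpha$ is given by \eqref{cases}.

\begin{theorem}\label{thm:lower}
In case \textup{(A)}, let $x$ be a point where some $[V_i,V_k]$, $i,k\ge1$, is nonzero. In case \textup{(B)}, let $x$ be a point where some $[V_i,V_0]$ is nonzero. Then there are $c,p>0$ and $N_0\in\mathbb N$ such that every MFNO satisfies
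\[
\err_{N,p}(\NN,x)\ \ge\ c\,\size(\NN)^{-1/\alpha}\qquad\text{for all }N_0\le N\le\infty .
\]
\end{theorem}

We treat case (A) together with the path-dependent equation
\begin{equation}\label{pdsde}
dX(t)=b(t,X)\,dt+\sum_{i=1}^\ell V_i(X(t))\,dB^i(t),\qquad X(0)=x .
\end{equation}
Here $V_i\in C_b^2$, the functional $b$ is measurable, $b(\cdot,0)$ is bounded, and
\[
|b(t,\gamma)-b(t,\gamma')|\le C\sup_{s\le t}|\gamma(s)-\gamma'(s)| .
\]
This allows delays and running maxima in the drift. The It\^o form of \eqref{sde} is a special case, with the Markovian drift $b=V_0+\frac12\sum_iDV_i\,V_i$.

\begin{theorem}\label{thm:path}
Suppose that $[V_i,V_k](x)\ne0$ for some $i,k\ge1$ in \eqref{pdsde}. Then there are $c,C,p>0$ such that every MFNO of size $S$ satisfies
\[
\err_{N,p}(\NN,x)\ \ge\ c\,S^{-1/2}(\log 3S)^{-3/2}\qquad\text{for all }C\log 3S\le N\le\infty .
\]
\end{theorem}

We first isolate the areas in the solution. Choose a unit vector $e$ such that the skew-symmetric matrix with entries $\langle e,[V_i,V_k](x)\rangle$ is nonzero. Write these entries as $\rho\,\Omega_{ki}$, where $\rho>0$ and $\Omega$ has norm one. Put $\Gamma=1$ for equation \eqref{sde} and $\Gamma=\log3K$ for equation \eqref{pdsde}.

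\begin{lemma}\label{lem:expansion}
If $t\Gamma\le1$, there is a $\mathcal G$-measurable variable $Z$ such that
\[
\langle e,X(t)\rangle=Z+\frac{\rho t}{\sqrt K}\big(\Xi+O_2(\sqrt{t\Gamma})\big).
\]
\end{lemma}

\begin{proof}
Let $\underline s$ be the last mesh point $t_j\le s$. Define the piecewise linear Euler path $\bar X$ by
\[
\bar X(t_j)=x+\int_0^{t_j}b\big(s,\bar X(\cdot\wedge\underline s)\big)ds+\sum_k\int_0^{t_j}V_k(\bar X(\underline s))\,dB^k(s).
\]
It is $\mathcal G$-measurable. Put $E_j=\max_{i\le j}|X(t_i)-\bar X(t_i)|$.

The supremum of $|X|$ has all moments, and $\E|X(s)-X(s')|^4\le C|s-s'|^2$. Since the $V_k$ are bounded, the exponential martingale inequality and a union bound show that the largest oscillation of $X$ over a mesh interval is $O_2(\sqrt{h\log3K})$. In the Markovian case only the increment $X(s)-X(\underline s)$ is needed. In both cases, for $\underline s=t_j$,
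\[
\E\big|b(s,X)-b(s,\bar X(\cdot\wedge\underline s))\big|^2\le C(\E E_j^2+h\Gamma).
\]
Doob's and Gronwall's inequalities now give $\E E_K^2\le C(th+t^2h\Gamma)\le Cth$. Inserting this bound in the difference of the two equations, we obtain
\[
X(t)=\bar X(t)+\sum_k\int_0^t\big(V_k(X(s))-V_k(X(\underline s))\big)dB^k(s)+O_2(t\sqrt{h\Gamma}).
\]
By Taylor's formula and $\E|X(s)-x|^4\le Ct^2$, the integrand equals
\[
\sum_i(DV_k\,V_i)(x)\,(B^i(s)-B^i(\underline s))+O_2(\sqrt{th}).
\]
The symmetric parts of the resulting double integrals are functions of the increments of $B$ over the mesh. The antisymmetric parts contribute $\rho\sum_jA_j$ in the direction $e$. Since $t\sqrt{h\Gamma}=tK^{-1/2}\sqrt{t\Gamma}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path} and of Theorem~\ref{thm:lower} in case \textup{(A)}]
Apply Lemma~\ref{lem:reduction} with $q=p_0/4$ and $S=\max(\size(\NN),S_0)$, where $S_0$ is a large constant. Take $K=\lceil6CS\rceil$, with $C$ from that lemma, so that $K\ge6R$. Let $t_*=c_1/\Gamma$ and $t\in[t_*/2,t_*]$.

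If $c_1$ is small, the remainder $O_2(\sqrt{t\Gamma})$ in Lemma~\ref{lem:expansion} exceeds $1/100$ with probability at most $p_0/2$. Lemma~\ref{lem:blocks} then shows that $|X(t)-\widehat X(t)|\ge\rho t/(100\sqrt K)$ with probability at least $p_0/2$. For large $S_0$ this threshold exceeds $2S^{-2}$, so
\[
\PP\big(|X(t)-\NN_N(x,B)(t)|\ge ct_*S^{-1/2}\big)\ge p_0/4 .
\]
Let $p=p_0/8$ and $\PP(D)\ge1-p$. If $N\ge C/t_*$, then $\lambda_N([t_*/2,t_*])\ge ct_*$, and hence
\[
\E\big[\mathbf 1_D\|X-\NN_N(x,B)\|_{[N]}^2\big]\ge c\,t_*^3S^{-1}.
\]
Both assertions follow.
\end{proof}

In cases (B) and (C), the flows of $V_1,\dots,V_\ell$ commute. Put $\Phi(z,y)=\exp(\sum_iz_iV_i)(y)$ for $z\in\R^\ell$, so that $\partial_{z_i}\Phi=V_i(\Phi)$. The Stratonovich chain rule gives the Doss--Sussmann representation
\begin{equation}\label{doss}
X(t)=\Phi(B(t),Z(t)),\qquad Z(t)=x+\int_0^tF(B(s),Z(s))\,ds,
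\end{equation}
where $F(z,y)=(D_y\Phi(z,y))^{-1}V_0(\Phi(z,y))$. By Gronwall's inequality, $F$ and each derivative of $F$ and of $\Phi$ are bounded by $Ce^{C|z|}$, uniformly in $y$. Moreover, $F(0,y)=V_0(y)$ and $\partial_{z_i}F(0,y)=[V_i,V_0](y)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower} in case \textup{(B)}]
Let $0<h\le t\le1$. Put $y=X(t-h)$ and $w(s)=B(t-h+s)-B(t-h)$, and restart \eqref{doss} at time $t-h$. The integral of $F$ over the window equals
\[
hV_0(y)+\sum_i[V_i,V_0](y)\int_0^hw^i(s)\,ds+O_2(h^2),
\]
and the remainder has this order in every $L^q(\PP)$. Also $|D_y\Phi(z,\cdot)-I|\le C|z|e^{C|z|}$ and $\E|y-x|^4\le Ct^2$. Therefore
\[
X(t)=\Phi(w(h),y+hV_0(y))+\sum_i[V_i,V_0](x)\int_0^hw^i(s)\,ds+O_2(h^{3/2}\sqrt t).
\]
Let $\mathcal G_t$ be generated by $B|_{[0,t-h]}$ and $B(t)$. The bridge $\beta_t(s)=w(s)-sw(h)/h$ is independent of $\mathcal G_t$, and each coordinate of its integral has variance $h^3/12$. For a suitable unit vector $e$ and constant $\rho>0$, we thus have
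\begin{equation}\label{expB}
\langle e,X(t)\rangle=H_t+\rho h^{3/2}\big(\Xi_t+O_2(\sqrt t)\big),
\end{equation}
where $H_t$ is $\mathcal G_t$-measurable and $\Xi_t$ is a standard normal function of $\beta_t$. Fix $t_*$ so small that for $t\le t_*$ the remainder exceeds $1/8$ with probability at most $1/10$. Put $\mathcal I=[t_*/2,t_*]$, and choose $N_0$ such that $\lambda_N(\mathcal I)\ge c$ for $N\ge N_0$.

Apply Lemma~\ref{lem:reduction} with $q=1/10$ and $S=\max(\size(\NN),S_0)$, and let $h=c_2/S\le t_*/2$. The function $\iota(t)=I(B|_{[0,t]};Y)$ is nondecreasing, and it is at most $R$ by the Gaussian channel bound. The chain rule gives
\[
I_t:=I(\beta_t;Y,\mathcal G_t)\le\iota(t)-\iota(t-h).
\]
We claim that $\int_{\mathcal I}I_t\,\lambda_N(dt)\le Rh$. If $h\le\Delta$, then $I_t=0$ at grid points, because $Y$ does not depend on the path inside $(t-h,t)$. If $h>\Delta$, then for each $r\in[0,R]$ the set $\{t:\iota(t-h)<r\le\iota(t)\}$ lies in an interval of length $h$. Its $\lambda_N$-measure is at most $h$, and integration over $r$ proves the claim. For small $c_2$, the $\lambda_N$-average of $I_t$ over $\mathcal I$ is therefore at most $1/50$.

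If $\Xi_t$ were independent of $(Y,\mathcal G_t)$, any estimate based on $(Y,\mathcal G_t)$ would be within $1/4$ of it with probability at most $1/5$. By Pinsker's inequality, the true probability is at most $1/5+\sqrt{I_t/2}$. In view of \eqref{expB}, the average over $\mathcal I$ of
\[
\PP\big(|X(t)-\widehat X(t)|\ge\rho h^{3/2}/8\big)
\]
is at least $1-\frac15-\frac1{10}-\frac1{10}=\frac35$. For large $S_0$, the average of $\PP(|X(t)-\NN_N(x,B)(t)|\ge cS^{-3/2})$ is then at least $1/2$. The theorem follows with $p=1/4$.
\end{proof}

\subsection{Upper bounds at all fine resolutions}

\begin{theorem}\label{thm:upper}
Consider \eqref{sde}, and fix a compact set $\mathcal K\subset\R^d$ and $p\in(0,1)$. For every sufficiently small $\epsilon>0$, there is an MFNO of size at most $\epsilon^{-\alpha-o(1)}$ such that
\[
\err_{N,p}(\NN,x)\le C\epsilon\qquad\text{for all }x\in\mathcal K\text{ and all }\epsilon^{-3}\le N\le\infty .
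\]
Its depth, its number of channels and $\log\Lambda$ are $\epsilon^{-o(1)}$, and each bias is piecewise linear with a bounded number of breakpoints.
\end{theorem}

It is convenient to describe the networks by programs. A \emph{program} of length $n$, cutoff $W$ and bound $H\ge\max(n,2)$ is a list of instructions for real functions $u_1,\dots,u_n$ on $\T$. Each $u_j$ is one of the following:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item a coordinate of the padded input, or a fixed continuous function bounded by $H$;
\item the sum or the product of two earlier functions;
\item $\sum_{|k|\le W}p_k\hat u_i(k)e^{\ii kt}$ with $i<j$, $p_{-k}=\overline{p_k}$ and $|p_k|\le H$.
\end{enumerate}
A designated $d$-tuple of the $u_j$ is the output. A \emph{run with defect $\tau$} at resolution $N$ consists of an input and functions $u_1,\dots,u_n$ which, on the support of $\lambda_N$, are bounded by $H$ and satisfy each instruction up to an error $\tau$. The next lemma is a quantitative form of the emulation technique in \citet{KLM}.

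\begin{lemma}\label{lem:emulate}
Given a program and $\epsilon\in(0,1)$, let $\tau=\epsilon(H(W+2))^{-Cn}$ with $C$ large. There is an MFNO with cutoff $W$, with $L,d_v\le Cn$ and with $\log\Lambda\le C\log(1/\tau)$ that has the following property. At every resolution $N$, its output is within $\epsilon$ of the output of every run with defect $\tau$, on the support of $\lambda_N$.
\end{lemma}

\begin{proof}
Choose $z_1,z_2$ with $\phi'(z_1)\ne0$ and $\phi''(z_2)\ne0$. For $|u|,|v|\le M\le1/\tau$,
\begin{gather*}
\frac{\phi(z_1+\tau u)-\phi(z_1)}{\tau\phi'(z_1)}=u+O(\tau M^2),\\
\frac{\phi(z_2+\tau u+\tau v)-\phi(z_2+\tau u)-\phi(z_2+\tau v)+\phi(z_2)}{\tau^2\phi''(z_2)}=uv+O(\tau M^3).
\end{gather*}
Use one layer for each instruction. The second formula performs a product. The first performs the other instructions and carries the input and all earlier functions forward. Constant terms are supplied by channels with zero weights, so the linear combinations on the left can be absorbed into the matrices of the next layer. All weights are at most $CH\tau^{-2}$.

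As long as the largest error $\epsilon_{j-1}$ after $j-1$ layers is at most one, we have $\epsilon_j\le C(H(W+2))^3(\epsilon_{j-1}+\tau)$. The choice of $\tau$ gives the claim.
\end{proof}

Smooth coefficients will be replaced by polynomials. Suppose that each derivative of a function is bounded on a cube $[-M,M]^k$ by a constant independent of $\epsilon$, where $1\le M\le\log(1/\epsilon)$. By Jackson's theorem, degree $n_0$ gives an error at most $C_j(M/n_0)^j$ for every $j$. Hence accuracy $\epsilon^2$ requires only $n_0=\epsilon^{-o(1)}$. The polynomial is bounded on $[-1,1]^k$, so its coefficients are at most $e^{Cn_0}$.

Each program below evaluates $O(\log(1/\epsilon))$ such polynomials at arguments of size at most $\epsilon^{-C}$, and uses $O(\log(1/\epsilon))$ further instructions. Thus $n$ and $\log H$ are $\epsilon^{-o(1)}$, and Lemma~\ref{lem:emulate} yields a network of size $(2W+1)\epsilon^{-o(1)}$. It remains to find $W$ and to bound the error of a run.

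\begin{proof}[Proof of Theorem~\ref{thm:upper} in cases \textup{(B)} and \textup{(C)}]
Let $D=\{\|B\|_{C^{0.45}}\le M\}$, where the constant $M$ is chosen so that $\PP(D)\ge1-p$. We work on $D$. In case (C) we have $F(z,y)=V_0(y)$, so $X(t)=\Phi(B(t),\exp(tV_0)x)$. One polynomial in $(|t|,x,B(|t|))$ suffices, and $W=0$.

In case (B), take $W=\lceil\epsilon^{-2/3}\rceil$ and identify functions on $[0,T]$ with their even extensions. For even $g$, define
\begin{equation}\label{JW}
\mathcal J_Wg(t)=\hat g(0)|t|+\sgn(t)\sum_{0<|k|\le W}\frac{\hat g(k)}{\ii k}e^{\ii kt}.
\end{equation}
This function is even. Bessel's inequality gives $\|\mathcal J_Wg\|_\infty\le C\|g\|_\infty$ for all $N\ge W$, and the bound persists if $\sgn$ is replaced by any function bounded by one. For $|z|\le M$, the map $F$ is bounded and Lipschitz. Hence the map $Z\mapsto x+\mathcal J_WF(B,Z)$ has a Lipschitz constant $C_0\ge2$ in the supremum norm that does not depend on $W$ or $N$.

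\emph{The continuum iteration.}
Let $N=\infty$, let $g_W$ be the Fourier sum of $g$ with cutoff $W$, and put $\mathcal Jg(t)=\int_0^{|t|}g$. Then $\mathcal J_Wg=\mathcal Jg_W$, and Parseval's identity gives
\begin{equation}\label{trunc}
\|(\mathcal J-\mathcal J_W)g\|_{L^2}\le W^{-1}\|g-g_W\|_{L^2}.
\end{equation}
In the norm $\|e^{-\gamma|t|}g\|_{L^2}$, the operator $\mathcal J$ has norm at most $1/\gamma$. So $\mathcal J_W$ has norm at most $1/\gamma+e^{\gamma T}/W$. For a large fixed $\gamma$ and small $\epsilon$, the iteration
\[
Z^0=x,\qquad Z^{r+1}=x+\mathcal J_WF(B,Z^r)
\]
therefore contracts by the factor $C_0^{-10}$ in this norm. Let $J=\lceil\log(1/\epsilon)/(10\log C_0)\rceil$ and $f=F(B,Z)$, with $Z$ from \eqref{doss}. By \eqref{trunc},
\[
\|Z^J-Z\|_{L^2}\le C\epsilon+CW^{-1}\|f-f_W\|_{L^2}.
\]
We have $\E[\mathbf 1_D|f(s)-f(s')|^2]\le C|s-s'|$. For $|k|>W$, the mean of $|e^{\ii ku}-1|^2$ over $u\in[0,\pi/W]$ is at least one. Consequently
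\[
\E\big[\mathbf 1_D\|f-f_W\|_{L^2}^2\big]\le\frac W\pi\int_0^{\pi/W}\E\big[\mathbf 1_D\|f(\cdot+u)-f\|_{L^2}^2\big]du\le\frac CW .
\]
Thus $\E[\mathbf 1_D\|Z^J-Z\|_{L^2}^2]\le C(\epsilon^2+W^{-3})\le C\epsilon^2$. The derivatives of $Z$ and of all $Z^r$ are bounded in $L^2$, so these functions are uniformly $\frac12$-H\"older. The same estimate therefore holds in $\|\cdot\|_{[N]}$ for $N\ge\epsilon^{-3}$.

\emph{The program.}
It performs this iteration at resolution $N$, with two changes. We replace $F$ by a polynomial of accuracy $\epsilon^2$ on a large fixed cube. We replace $\sgn$ by the continuous odd function that interpolates it linearly within distance $\epsilon^3$ of $0$ and $\pi$. By induction, the resulting iterates $\tilde Z^r$ stay in the cube.

For $g=F(B,Z^r)$ and $N=\infty$, the sum in \eqref{JW} is uniformly $\frac12$-H\"older and vanishes at $0$ and $\pi$. The change of $\sgn$ thus costs $C\epsilon^{3/2}$. The function $g$ is uniformly $0.45$-H\"older, so passing to the grid changes $\hat g(k)$ by at most $C(N^{-0.45}+|k|/N)$. Hence
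\[
\|\tilde Z^{r+1}-Z^{r+1}\|_\infty\le C_0\|\tilde Z^r-Z^r\|_\infty+C\big(\epsilon^{3/2}+N^{-0.45}\log2W+W/N\big).
\]
The last term is at most $C\epsilon^{1.3}$, and $C_0^J\le C\epsilon^{-0.1}$. So $\|\tilde Z^J-Z^J\|_\infty\le C\epsilon$. The program outputs a polynomial approximation of $\Phi(B,\tilde Z^J)$, and \eqref{doss} gives the required error bound.
\end{proof}

For case (A), write \eqref{sde} in the It\^o form $dX=b(X)\,dt+\sigma(X)\,dB$. Let $M=\log(1/\epsilon)$. Let $\tilde b$ and $\tilde\sigma$ be polynomial approximations of accuracy $\epsilon^2$ on $[-M,M]^d$, extended by $b$ and $\sigma$ outside this cube. They are uniformly bounded.

Let $\varphi$ be the probability density proportional to $e^{-1/(u(1-u))}$ on $(0,1)$. It belongs to the Gevrey class of order two, so its Fourier transform is $O(e^{-c\sqrt{|k|}})$. Put $\varphi_h=h^{-1}\varphi(\cdot/h)$ and $\mu=2\pi\lambda_N$, and write
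\[
(\psi\star u)(t)=\int\psi(t-s)u(s)\,\mu(ds).
\]
If $\psi$ is $\varphi_h$, $\varphi_h'$, or the convolution of $\varphi_h$ with the indicator of an interval, then discarding its modes $|k|>W$ changes $\psi\star u$ by at most $Ch^{-2}e^{-c\sqrt{Wh}}\|u\|_\infty$. For $\epsilon^2\le h\le\epsilon$ and
\begin{equation}\label{W}
W=\big\lceil h^{-1}(n\log(H/\epsilon))^3\big\rceil=h^{-1}\epsilon^{-o(1)},
\end{equation}
this is below the defect allowed in Lemma~\ref{lem:emulate} when $\|u\|_\infty\le2H$ and $\epsilon$ is small. A run may therefore use these convolutions exactly.

\begin{proof}[Proof of Theorem~\ref{thm:upper} in case \textup{(A)}]
Take $h=\epsilon^2$, so that $\Delta\le\pi h^{3/2}$ and $W=\epsilon^{-2-o(1)}\le N$. Let $\Psi=\varphi_h*\mathbf 1_{[h,T]}$ on $\T$. Let $\chi$ be the trapezoidal function supported in $[h,T-h]$ and equal to one on $[2h,T-2h]$. For $t\in[0,T]$ and $s$ in the support of $\chi$, we have $\Psi(t-s)=0$ if $s\ge t-h$, and $\Psi(t-s)=1$ if $s\le t-2h$. Define
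\begin{gather*}
\xi(s)=\int\varphi_h'(s-v)\big(B(|v|)-B(|s-h|)\big)\mu(dv),\\
U^0=x,\qquad U^{r+1}=x+\Psi\star\big[\chi\,(\tilde b(U^r)+\tilde\sigma(U^r)\xi)\big].
\end{gather*}
The truncated convolution with $\varphi_h'$ annihilates constants. Up to the allowed defect, $\xi$ is therefore an instruction of type (iii) applied to the input.

For $s\in[h,T]$ we have $\xi(s)=\int_{s-h}^sk(s,u)\,dB(u)$, where
\[
k(s,u)=\int_{[u,s]}\varphi_h'(s-v)\,\mu(dv)=\varphi_h(s-u)+O(\Delta/h^2).
\]
In particular, $|k|\le C/h$ and $\int_{[u,u+h]}k(s,u)\,\mu(ds)=1+O(\sqrt h)$. By induction, $U^r(t)$ is $\mathcal F_{(t-h)_+}$-measurable for $t\in[0,T]$. The stochastic Fubini theorem thus writes the noise term of $U^{r+1}(t)$ as the It\^o integral $\int_0^t\Sigma^r(t,u)\,dB(u)$, with the bounded adapted integrand
\[
\Sigma^r(t,u)=\int_{[u,u+h]}\Psi(t-s)\chi(s)k(s,u)\tilde\sigma(U^r(s))\,\mu(ds).
\]

Put $e_r(t)=\sup_{s\le t}\E|U^r(s)-X(s)|^2$. For $2h\le u\le t-3h$, the factor $\Psi\chi$ in this integral equals one, so
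\[
\E|\Sigma^r(t,u)-\sigma(X(u))|^2\le C\big(h+e_r(u+h)\big).
\]
The remaining $u\in[0,t]$ have measure at most $5h$. The drift term differs from $\int_0^tb(X(s))\,ds$ by at most $Ch+C\int_{[0,t-h]}e_r\,d\mu$ in mean square. Since $e_r$ is nondecreasing and $\Delta\le h$, the It\^o isometry gives
\[
e_{r+1}(t)\le Ch+C\int_0^te_r(u)\,du .
\]
Hence $e_r(T)\le Ch+C^{r+1}/r!$, and $e_J(T)\le C\epsilon^2$ for $J=\lceil\log(1/\epsilon)\rceil$.

Let $D$ be the event that $\|B\|_\infty\le M$ and $U^r(t)\in[-M,M]^d$ for all $r\le J$ and $t\in[0,T]$. Since $\tilde b$ and $\Sigma^r$ are bounded, the variables $U^r(t)$, $t\in[0,T]$, have uniform Gaussian tails. If $\|B\|_\infty\le M$, then on all of $\T$ the function $U^r$ is bounded by $CM/h$ and has Lipschitz constant at most $CM/h^2$. A union bound over a net of mesh $h^3$ gives $\PP(D^c)\le CJh^{-3}e^{-cM^2}$, which tends to zero. On $D$, the functions $\chi\tilde b(U^r)$ and $\chi\tilde\sigma(U^r)$ are $\chi$ times polynomials in $U^r$. The iteration is then a run of a program with output $U^J$, and the proof is complete.
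\end{proof}

\subsection{Finite differences as an additional input}

For finite $N$, put $\dot B(t)=(B(|t+\Delta|)-B(|t|))/\Delta$ for $t\in\T$. An \emph{MFNO with increments} is a network as in Definition~\ref{def:size} with $v_0(t)=Q_0(x,B(|t|),\dot B(t))$. Its size and error are defined as before. It can compute a Riemann sum for the L\'evy area with one average, so Theorem~\ref{thm:area} no longer constrains it.

\begin{theorem}\label{thm:incr}
Consider \eqref{sde}, and fix a compact set $\mathcal K\subset\R^d$ and $p\in(0,1)$. For every sufficiently small $\epsilon>0$, there is an MFNO with increments of size at most $\epsilon^{-1-o(1)}$ such that $\err_{N,p}(\NN,x)\le C\epsilon$ for all $x\in\mathcal K$ and $\epsilon^{-3}\le N\le\epsilon^{-4}$.
\end{theorem}

\begin{proof}
We split the solution into a smoothed part and a first-order correction, as for the controlled paths of \citet{Gubinelli}. Take $h=\epsilon$, so that $\Delta\le\pi h^3$ and \eqref{W} gives $W=\epsilon^{-1-o(1)}$. Let $\Psi=\varphi_h*\mathbf 1_{[0,T]}$. Choose continuous piecewise linear functions $\chi,\chi_0:\T\to[0,1]$. The first is supported in $[0,T-h]$ and equals one on $[h^2,T-2h]$. The second vanishes on $[-h,0]$ and equals one on $[h^2,T]$. With $B$ mirror-padded, put $\varrho=B-\varphi_h\star(\chi_0B)$, $X^0=x$, and
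\[
U^{r+1}=x+\Psi\star\big[\chi\,(\tilde b(X^r)+\tilde\sigma(X^r)\dot B)\big],\qquad X^{r+1}=U^{r+1}+\tilde\sigma(U^{r+1})\varrho .
\]
At a grid point $t\in[0,T]$, only grid points $s\in[0,t-\Delta]$ contribute to $U^{r+1}(t)$. The iterates are thus adapted on the grid, and the noise term is an It\^o sum.

For comparison, define $U(t)=x+\int_0^t\Psi(t-s)\,dX(s)$ and $\varrho_0(t)=\int_0^t(1-\Psi(t-s))\,dB(s)$. The cutoff $\chi_0$ and the quadrature make $\varrho(t)$ differ from $\varrho_0(t)$ by at most $C(h+\Delta/h+\sqrt\Delta)\le Ch$ in $L^4(\PP)$. The function $1-\Psi(t-s)$ vanishes for $0\le s\le t-h$. Freezing $\sigma$ on the remaining window gives
\begin{equation}\label{controlled}
X(t)=U(t)+\sigma(U(t))\varrho(t)+O_2(h),\qquad \E|\varrho(t)|^4\le Ch^2 .
\end{equation}

Let $e_r(t)$ be the maximum of $\E|X^r(s)-X(s)|^2$ over grid points $s\in[0,t]$. By the It\^o isometry, at grid points,
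\begin{equation}\label{incr}
\E|U^{r+1}(t)-U(t)|^2\le Ch^2+Ch\,\mathbf 1_{\{t>T-3h\}}+C\int_0^te_r(s)\,ds .
\end{equation}
The first term covers the discretization, the polynomial approximation and the cutoff near $0$. The second covers the cutoff near $T$. Since $\sigma$ is bounded and Lipschitz,
\[
|\sigma(U^{r+1})-\sigma(U)|\,|\varrho|\le C|U^{r+1}-U|+C|\varrho|^2 .
\]
By \eqref{controlled}, the right-hand side of \eqref{incr} also bounds $e_{r+1}(t)$, with a larger $C$.

The integrals $E_r(t)=\int_0^te_r$ therefore satisfy $E_{r+1}(t)\le Ch^2+C\int_0^tE_r$. For $J=\lceil\log(1/\epsilon)\rceil$ this gives $E_{J-1}(T)\le Ch^2$. Hence $e_J(t)\le Ch^2+Ch\mathbf 1_{\{t>T-3h\}}$, and $\E\|X^J-X\|_{[N]}^2\le C\epsilon^2$.

The variables $U^r(t)$ and $X^r(t)$ have uniform Gaussian tails at the $O(\epsilon^{-4})$ grid points of $[0,T]$. With probability tending to one, they all lie in $[-M,M]^d$ and $\|B\|_\infty\le M$. On this event the input and the iterates are at most $\epsilon^{-C}$ on the grid. The program applies the polynomial part of $\tilde\sigma$ also outside $[0,T]$. This changes $X^r$ only where $\chi=0$, so it affects neither $U^{r+1}$ nor the output on $[0,T]$. The changed values enter only one further polynomial, so $\log H=\epsilon^{-o(1)}$ still holds. Lemma~\ref{lem:emulate} completes the proof.
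\end{proof}

\section{Conclusion}\label{sec:con}

The size that a mirror-padded FNO needs for a smooth SDE is governed by the first Lie brackets of its vector fields. With commuting noise, about $\epsilon^{-2/3}$ modes suffice on all fine grids. With non-commuting noise, nonlinearity, adaptivity and unlimited input resolution do not improve on the exponent of the Euler scheme. A benchmark driven by one Brownian motion therefore says little about systems driven by several. For such systems, finite differences of the noise are a provably useful input.

Our results concern approximation and make no claim about training. The matching bounds leave a factor $\epsilon^{-o(1)}$, and they refer to the whole state, including any memory variables appended to it. For general path-dependent drifts we have proved only a lower bound.

\end{document}
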